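\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{bm}

\newtheorem{theo}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\bm{1}}

\title{A Short Convergence Proof for Block Coordinate Descent based on Pairwise Comparison Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Matsui, Kumagai and Kanamori for their block coordinate descent method. The method performs inexact line searches along $m$ of the $n$ coordinate axes, and then one more along the sum of the steps found. Our proof rests on one observation. For a $\sigma$-strongly convex function with $L$-Lipschitz gradient, shrinking a step by the factor $\sigma/L$ turns the quadratic upper bound into a multiple of the quadratic lower bound, and the latter is a sum over coordinates. No angle estimate, moment inequality or case distinction is needed. The original theorem follows with all its constants. Moreover, its rate, of order $(m/n)(\sigma/L)^3$, improves to $(m/n)(\sigma/L)^2$, and an example shows that the exponent $2$ cannot be lowered in general.
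\end{abstract}

\section{Introduction}
\label{int}
In some optimization problems, such as tuning a device to the preference of its user, one can learn which of two candidates is better but cannot measure either of them. This information is modeled by the pairwise comparison (PC) oracle. It suffices for minimizing a strongly convex function along a line, so line search is a natural building block for algorithms in this setting.

Two such algorithms concern us here. The first is the randomized coordinate descent of Jamieson, Nowak and Recht~\cite{JNR}, which searches along one random axis per iteration. Their analysis shows that an inexact search is almost as good as any trial step on the same line, and then solves a linear recursion for the expected error. We borrow both of these steps.

The second is the algorithm BlockCD$[n,m]$ of Matsui, Kumagai and Kanamori~\cite{MKK}. It searches along $m$ random axes in parallel and combines the results into one direction. Their main theorem bounds the number of iterations by a multiple of $n/m$, up to a logarithm, and thus justifies the parallelization. Its proof estimates the angle between the gradient and the random, inexactly computed direction. We know of no other proof of that theorem. The faster rates obtained later from comparisons, for example in~\cite{LGK,RM}, concern different algorithms.

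In this paper, we prove the theorem by comparing function values instead of directions. The ingredients have precedents. Bounding the effect of a damped parallel step by the effects of its parts is the idea behind the strengthened convexity assumption in Park's theory of additive Schwarz methods~\cite[Assumption~4.2]{Park}. Karimireddy, Stich and Jaggi~\cite[Section~4]{KSJ} compare upper and lower quadratic models by rescaling in their analysis of Newton's method. Averaging a separable bound over a random set of coordinates is central to the work of Richt\'arik and Tak\'a\v{c}~\cite{RT}, and trial steps toward the minimizer are standard; see, e.g., \cite[Lemma~3.3]{JPX}. What we add is the observation that one rescaled inequality controls both stages of BlockCD$[n,m]$, including their errors. The proof does not invoke any result of these papers.

The contributions are the following.
\begin{enumerate}
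\item We prove Theorem~1 of~\cite{MKK} at full strength, using only the two quadratic bounds on the objective function and the linearity of expectation.
\item The same argument reduces the dependence of the number of iterations on $L/\sigma$ from cubic to quadratic. We show by an example that the quadratic dependence does occur.
\end{enumerate}

Section~\ref{pre} fixes the setting. Section~\ref{mai} recalls the algorithm, states the results and compares the two proofs. Section~\ref{exa} presents the example, and Section~\ref{con} concludes. The theorem and its corollary are proved in the appendix.

\section{Preliminaries}
\label{pre}
For $0<\sigma\le L$, let $\mathcal{F}_{\sigma,L}(\R^n)$ be the set of differentiable functions on $\R^n$ that are $\sigma$-strongly convex and have an $L$-Lipschitz gradient in the Euclidean norm. Such a function $f$ satisfies
\begin{equation}
\label{eq:quad}
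\frac{\sigma}{2}\|\bh\|^2\le f(\bx+\bh)-f(\bx)-\nabla f(\bx)^T\bh\le\frac{L}{2}\|\bh\|^2
\qquad(\bx,\bh\in\R^n).
\end{equation}
The left inequality is the definition of strong convexity. The right one holds because the middle term equals $\int_0^1(\nabla f(\bx+s\bh)-\nabla f(\bx))^T\bh\,ds$. By strong convexity, $f$ has a unique minimizer $\bx^*$ on $\R^n$ and a unique minimizer on each line. We write $\be_1,\ldots,\be_n$ for the standard basis and put
\[
\rho=\sigma/L\in(0,1].
\]

\begin{df}[PC oracle and line search]
The deterministic PC oracle answers a query $(\bx,\by)$ with the sign of $f(\by)-f(\bx)$. A line search from $\bx$ along a unit vector $\bu$ has accuracy $\eta$ if its output $\alpha$ satisfies $|\alpha-\alpha^*|\le\eta$, where $\alpha^*$ minimizes $s\mapsto f(\bx+s\bu)$ over $\R$.
\end{df}

Any accuracy $\eta>0$ can be reached with the oracle by enclosing $\alpha^*$ in an interval and shrinking the interval~\cite[Section~5.2]{JNR}. As in~\cite{MKK}, the accuracy is part of the specification of the algorithm below. How it is reached plays no role in the proof.

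\section{Main Results}
\label{mai}
\subsection{Algorithm}
\label{sec:alg}
Algorithm~\ref{alg1} restates the method of~\cite{MKK}.

\begin{algorithm}[ht]
\caption{BlockCD$[n,m]$ of Matsui, Kumagai and Kanamori}
\label{alg1}
\begin{algorithmic}
\STATE {\bf Input:} $\bx_0\in\R^n$, $\eta>0$ and $m\in\{1,\ldots,n\}$.
\FOR{$t=0,1,2,\ldots$}
\STATE Draw an $m$-element subset $I=\{i_1,\ldots,i_m\}$ of $\{1,\ldots,n\}$ uniformly at random, independently of the earlier draws.
\STATE {\bf (Direction estimate step)} For $i\in I$, let $d_i$ be the output of a line search from $\bx_t$ along $\be_i$ with accuracy $\eta/2$. If all these outputs vanish, replace $d_{i_1}$ by $\eta/2$. Put $\bd=\sum_{i\in I}d_i\be_i$.
\STATE {\bf (Search step)} Let $\beta$ be the output of a line search from $\bx_t$ along $\bd/\|\bd\|$ with accuracy $\eta$. Put $\bx_{t+1}=\bx_t+\beta\bd/\|\bd\|$.
\ENDFOR
\end{algorithmic}
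\end{algorithm}

The replacement moves $d_{i_1}$ by only $\eta/2$. Hence each of the $m+1$ points $\bx_t+d_i\be_i$ $(i\in I)$ and $\bx_{t+1}$ lies within distance $\eta$ of the minimizer of $f$ on the line that was searched.

\subsection{Convergence Properties under Deterministic Oracle}
Let $\Delta_t=\E[f(\bx_t)-f(\bx^*)]$, where the expectation is over the random subsets. It is finite, since $\bx_t$ takes finitely many values.

\begin{theo}
\label{main}
Let $f\in\mathcal{F}_{\sigma,L}(\R^n)$. For every integer $T\ge0$, BlockCD$[n,m]$ satisfies
\begin{equation}
\label{eq:main}
\Delta_T\le\Big(1-\frac{m}{n}\rho^2\Big)^T\Delta_0+\frac{n}{m\rho^2}\cdot\frac{(L+m\sigma)\eta^2}{2}.
\end{equation}
\end{theo}

Appendix~\ref{proof.main} contains the proof. Weakening the constants gives the original statement, as we check in Appendix~\ref{proof.cor}.

\begin{cor}[{\cite[Theorem~1]{MKK}}]
\label{original}
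Let $f\in\mathcal{F}_{\sigma,L}(\R^n)$, and put
\begin{gather*}
\gamma=\frac{\sigma/L}{53}\left(\frac{1-\sqrt{1-\sigma/L}}{1+\sqrt{1-\sigma/L}}\right)^2,\qquad
\varepsilon=\frac{8nL^2}{\sigma}\Big(1+\frac{n}{m\gamma}\Big)\eta^2,\\
T_0=\bigg\lceil\frac{n}{m\gamma}\log\frac{(f(\bx_0)-f(\bx^*))(1+\frac{n}{m\gamma})}{\varepsilon}\bigg\rceil.
\end{gather*}
Then BlockCD$[n,m]$ satisfies $\E[f(\bx_T)-f(\bx^*)]\le\varepsilon$ at every iteration $T\ge T_0$.
\end{cor}

It is worth recording which parts of the original proof disappear. That proof measures progress by the ratio $|\nabla f(\bx_t)^T\bd|^2/\|\bd\|^2$. It locates each coordinate minimizer by solving a quadratic inequality, and then estimates the numerator and the denominator separately. The errors of the line searches can be absorbed only while the gradient is large, so iterates near the optimum form a second case, which relies on $f(\bx_t)$ being non-increasing. Finally, the ratio is not additive over $I$, and its expectation requires a separate moment lemma, the source of the constant $53$.

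We instead compare $\bx_{t+1}$ with the trial point $\bx_t+\rho\bd$, and each step $d_i$ with the $i$-th component of $\rho(\bx^*-\bx_t)$. The resulting bound is a sum over $I$ plus a constant, and it holds at every point. None of the steps above is then required. The trial points appear only in the analysis, so the algorithm need not know $\rho$ or $\bx^*$.

The damping factor matters. The factor $1/m$, suggested by convexity alone, leads to the contraction factor $1-\rho/n$. This is better than \eqref{eq:main} when $m<1/\rho$, but it does not improve with $m$, and so it does not yield Corollary~\ref{original} for large $m$.

\subsection{Query Complexity}
Given a target error $\zeta\in(0,\Delta_0)$, choose
\[
\eta^2=\frac{m\rho^2\zeta}{n(L+m\sigma)},\qquad
T=\bigg\lceil\frac{n}{m\rho^2}\log\frac{2\Delta_0}{\zeta}\bigg\rceil.
\]
Then each term on the right of \eqref{eq:main} is at most $\zeta/2$. The oracle is called only inside the line searches, whose number is
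\[
(m+1)T\le2n\Big(\frac{L}{\sigma}\Big)^2\log\frac{2\Delta_0}{\zeta}+m+1.
\]
The corresponding count in~\cite[Section~3.3]{MKK} has the factor $1/\gamma\ge53(L/\sigma)^3$ in place of $(L/\sigma)^2$.

\section{A Quadratic Example}
\label{exa}
This section is not used in the proofs. It adapts the classical zigzag example for steepest descent to show that the square in \eqref{eq:main} reflects the behavior of the algorithm.

Let $\sigma<L$ and $m=n=2k$ with $k\ge2$. Let $\one\in\R^k$ be the all-ones vector, $P=\one\one^T/k$, and
\[
f(\bx)=\frac12\bx^TA\bx,\qquad
A=\begin{pmatrix}\sigma\,\mathrm{Id}+(L-\sigma)P&0\\0&L\,\mathrm{Id}-(L-\sigma)P\end{pmatrix}.
\]
The eigenvalues of $A$ are $\sigma$ and $L$, so $f\in\mathcal{F}_{\sigma,L}(\R^n)$. The diagonal entries of the two blocks are $a=\sigma+(L-\sigma)/k$ and $b=L-(L-\sigma)/k$. Put $\lambda=L/a>1$ and $\mu=\sigma/b<1$.

Suppose that the line searches are exact. At $\bx=(y\one,z\one)\neq\bm{0}$ the gradient is $(Ly\one,\sigma z\one)$. Hence $\bd=-(\lambda y\one,\mu z\one)$ and
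\[
f(\bx+s\bd)=\frac k2\Big(Ly^2(1-s\lambda)^2+\sigma z^2(1-s\mu)^2\Big).
\]
Start from a point with $\lambda Ly^2=\mu\sigma z^2\ne0$. The minimum is attained at $s=2/(\lambda+\mu)$, so one iteration maps $(y,z)$ to $(-ry,rz)$, where $r=(\lambda-\mu)/(\lambda+\mu)$. The condition on $(y,z)$ is preserved, and therefore $\Delta_T=r^{2T}\Delta_0$ for all $T$. As $k\to\infty$, we have $\mu/\lambda\to\rho^2$ and
\[
r^2\to\Big(\frac{1-\rho^2}{1+\rho^2}\Big)^2\ge1-4\rho^2.
\]
An exact search has accuracy $\eta$ for every $\eta>0$. Thus, if \eqref{eq:main} is to hold for all $m$ and $n$ and all line searches of the prescribed accuracy, $\rho^2$ cannot be replaced by a number larger than $4\rho^2$.

\section{Conclusion}
\label{con}
We derived the convergence theorem for BlockCD$[n,m]$ from one rescaled form of the quadratic bounds \eqref{eq:quad}. Each of the two stages of an iteration costs one factor of $\sigma/L$, and the sampling contributes the factor $m/n$. For $m=n$ in high dimension, the resulting rate is sharp up to a factor of $4$. We have not determined the exact worst-case rate for a given pair $(n,m)$.

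\appendix

\section{Proof of Theorem~\ref{main}}
\label{proof.main}
\begin{proof}
Put $\delta=L\eta^2/2$. Let $\by^*$ minimize $f$ on a line $\ell$, and let $\by\in\ell$ be within distance $\eta$ of $\by^*$. Then $\nabla f(\by^*)^T(\by-\by^*)=0$, so \eqref{eq:quad} gives
\begin{equation}
\label{eq:line}
f(\by)\le f(\by^*)+\delta\le f(\bz)+\delta\qquad(\bz\in\ell).
\end{equation}
By Section~\ref{sec:alg}, this applies to $\by=\bx_t+d_i\be_i$ $(i\in I)$ and to $\by=\bx_{t+1}$.

Condition on $\bx_t=\bx$, and define
\[
F(\bh)=f(\bx+\bh)-f(\bx),\qquad
q_i(s)=\frac{\partial f(\bx)}{\partial x_i}\,s+\frac{\sigma}{2}s^2,\qquad
\bv=\bx^*-\bx.
\]
Since $L\rho=\sigma$, the upper bound in \eqref{eq:quad} at $\rho\bh$ and the lower bound at $\bh$ read
\begin{equation}
\label{eq:key}
\frac1\rho F(\rho\bh)\le\sum_{i=1}^nq_i(h_i)\le F(\bh)\qquad(\bh\in\R^n).
\end{equation}
Zero components of $\bh$ contribute nothing to the sum. For $i\in I$, the search along $\be_i$ therefore gives
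\[
q_i(d_i)\overset{\eqref{eq:key}}{\le}F(d_i\be_i)
\overset{\eqref{eq:line}}{\le}F(\rho v_i\be_i)+\delta
\overset{\eqref{eq:key}}{\le}\rho\,q_i(v_i)+\delta,
\]
and the search along $\bd$ then gives
\[
f(\bx_{t+1})-f(\bx)\overset{\eqref{eq:line}}{\le}F(\rho\bd)+\delta
\overset{\eqref{eq:key}}{\le}\rho\sum_{i\in I}q_i(d_i)+\delta
\le\rho^2\sum_{i\in I}q_i(v_i)+(1+m\rho)\delta.
\]
The numbers $q_i(v_i)$ do not depend on $I$, and each index belongs to $I$ with probability $m/n$. Hence
\[
\E_I\Big[\sum_{i\in I}q_i(v_i)\Big]=\frac mn\sum_{i=1}^nq_i(v_i)
\overset{\eqref{eq:key}}{\le}\frac mnF(\bv)=-\frac mn\big(f(\bx)-f(\bx^*)\big).
\]
Averaging over $\bx_t$, we obtain
\[
\Delta_{t+1}\le\Big(1-\frac mn\rho^2\Big)\Delta_t+\frac{(L+m\sigma)\eta^2}{2}.
\]
Since $0<m\rho^2/n\le1$, we may iterate this inequality and bound the geometric sum by $n/(m\rho^2)$. This proves \eqref{eq:main}.
\end{proof}

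\section{Proof of Corollary~\ref{original}}
\label{proof.cor}
\begin{proof}
Put $\varepsilon'=8nL^2\eta^2/\sigma$, so that $\varepsilon=(1+\frac{n}{m\gamma})\varepsilon'$. From $0<1-\sqrt{1-\rho}\le\rho$ we get $0<\gamma\le\rho^3/53\le\rho^2$. Also, $(L+m\sigma)\eta^2/2\le nL\eta^2\le\varepsilon'$. Thus \eqref{eq:main} implies
\[
\Delta_T\le e^{-m\gamma T/n}\Delta_0+\frac{n}{m\gamma}\,\varepsilon'.
\]
For $T\ge T_0=\lceil\frac{n}{m\gamma}\log(\Delta_0/\varepsilon')\rceil$ the first term is at most $\varepsilon'$, and so $\Delta_T\le\varepsilon$.
\end{proof}

\end{document}
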